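# A Short Proof that the Knowledge-Gradient Policy Is Asymptotically Optimal for Correlated Normal Beliefs

Claude

*Autonomous unpublished manuscript*

We consider Bayesian ranking and selection under a multivariate normal prior, for which Frazier, Powell and Dayanik (2009) proved that the knowledge-gradient policy is asymptotically optimal. We give a short proof of this theorem that allows singular covariance matrices and noise-free measurements. The proof rests on one inequality, which bounds the value of perfect information in terms of the value of the best single measurement. It needs no limiting posterior, martingale convergence, law of large numbers, or continuity argument. The same inequality gives an explicit bound on the expected opportunity cost after finitely many measurements.

*Key words:* ranking and selection; knowledge gradient; value of information; sequential Bayesian design

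---

## 1. Introduction

Suppose that an experimenter must pick one of several drugs, routes or machine settings, and may first run a limited number of noisy tests. Similar alternatives tend to perform similarly, so a test of one says something about the others. A natural rule is to treat each test as though it were the last, and to run the one that most improves the expected value of the final choice. This rule is the knowledge-gradient (KG) policy. Since it never plans ahead, one may worry that it will neglect some alternative forever and settle on a wrong answer.

The policy goes back to Mockus et al. (1978) for Wiener process priors, and to Gupta and Miescke (1996) for independent normal priors. Frazier et al. (2008) showed that it is asymptotically optimal in the independent case. Frazier et al. (2009, Theorem 4) extended this to every multivariate normal prior, and theirs is the theorem we reprove. Their argument constructs a limiting posterior by martingale convergence. It then uses the strong law of large numbers and a contradiction to show that no measurement has any value under this posterior. Finally, it shows that a belief with this property leaves nothing to be gained from perfect information.

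The most streamlined earlier argument known to us is that of Bect et al. (2019, Sections 3 and 4.3), who treat the more general setting of a continuous Gaussian process on a compact domain. They observe that the one-step gains must vanish because their expected total is finite, which removes the need for the strong law. Even on a finite domain, however, this route has five steps:

1. Show that the one-step gains tend to zero.
2. Construct a limiting Gaussian posterior.
3. Use continuity properties to carry the gain and the residual uncertainty over to this limit.
4. Show that a belief with zero gain has zero residual uncertainty.
5. Use uniform integrability to return from almost sure convergence to expected values.

We keep the first step, which we need only for a bounded monotone sequence of real numbers. We replace the fourth by an inequality, proved in a few lines, that holds whether or not the gain is zero. Because this inequality applies at each finite time, the other three steps disappear.

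The ingredients have precedents. Comparing each alternative with the current leader is the idea behind Lemma A.6 of Frazier et al. (2009), of which our inequality is a quantitative form. Bounding an expected maximum by exponential moments is standard (Boucheron et al., 2013, Section 2.5). Bounding the remaining gap by a multiple of the greedy gain is the method of Nemhauser et al. (1978), which Wang and Powell (2016) applied to the KG policy under submodularity assumptions that we do not make. What appears to be new is the inequality itself, together with the observation that proves it: the KG criterion bounds the variance of each alternative's difference from the leader by an *affine* function of the gap between their means. This is exactly the form that an exponential moment requires.

Section 2 sets out the model, and Section 3 defines the policy and states the results. The proofs are in Appendix A, where Sections A.1 and A.2 contain the whole proof of the main theorem.

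## 2. Model

There are $M$ alternatives, whose unknown means form a vector $\theta\sim\mathcal N(\mu^0,\Sigma^0)$, with $\Sigma^0$ positive semidefinite. At each time $n=0,\dots,N-1$ the experimenter chooses an alternative $x^n$ and observes $\hat y^{n+1}=\theta_{x^n}+\varepsilon^{n+1}$. Given $\theta$ and the past, the error $\varepsilon^{n+1}$ is normal with mean $0$ and known variance $\lambda_{x^n}\ge0$.

Let $\mathcal F^n$ be generated by the first $n$ decisions and observations, and write $\mathbb E_n$ for expectation given $\mathcal F^n$. A policy $\pi$ is a sequence of decisions in which each $x^n$ is $\mathcal F^n$-measurable. Throughout, $Z$ is a standard normal random variable with density $\varphi$ and distribution function $\Phi$.

### 2.1. Updating equations

Define

$$\tilde\sigma(\Sigma,x):=\frac{\Sigma e_x}{\sqrt{\lambda_x+\Sigma_{xx}}},$$

where $e_x$ is the $x$th unit vector. If the denominator is zero then $\Sigma e_x=0$, and we set $\tilde\sigma(\Sigma,x):=0$. In either case,

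$$\Sigma_{ix}=\sqrt{\lambda_x+\Sigma_{xx}}\;\tilde\sigma_i(\Sigma,x).\tag{1}$$

By the usual formulas for conditioning a normal vector, $\theta$ has a normal distribution $\mathcal N(\mu^n,\Sigma^n)$ given $\mathcal F^n$, with

$$\mu^{n+1}=\mu^n+\tilde\sigma(\Sigma^n,x^n)Z^{n+1},\qquad \Sigma^{n+1}=\Sigma^n-\tilde\sigma(\Sigma^n,x^n)\,\tilde\sigma(\Sigma^n,x^n)'.\tag{2}$$

Here $Z^{n+1}$ is standard normal given $\mathcal F^n$. Note that the diagonal entries of $\Sigma^n$ never increase.

### 2.2. Value functions

The state at time $n$ is $S^n:=(\mu^n,\Sigma^n)$. It lies in the set $\mathbb S$ of pairs consisting of a vector in $\mathbb R^M$ and a positive semidefinite $M\times M$ matrix. After $N$ measurements the experimenter picks an alternative with the largest posterior mean. For an initial state $S^0=s$, the value of a policy, the optimal value, and the value with perfect information are

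$$V^{\pi,0}(s;N):=\mathbb E^\pi\Big[\max_i\mu^N_i\Big],\qquad V^0(s;N):=\sup_\pi V^{\pi,0}(s;N),\qquad U(s):=\mathbb E\Big[\max_i\theta_i\Big].$$

Each is bounded in absolute value by $\sum_i\mathbb E|\theta_i|<\infty$. When $N$ is fixed, $V^{\pi,n}(s)$ and $V^n(s)$ denote the corresponding values on starting from state $s$ at time $n$.

## 3. Knowledge gradient

In state $s=(\mu,\Sigma)$, the value of measuring $x$ once and the value of the best single measurement are

$$\nu(s,x):=\mathbb E\Big[\max_i\big(\mu_i+\tilde\sigma_i(\Sigma,x)Z\big)\Big]-\max_i\mu_i,\qquad \nu^*(s):=\max_x\nu(s,x).\tag{3}$$

The KG policy chooses $x^n\in\arg\max_x\nu(S^n,x)$. Ties go to the smallest index, although any other fixed rule would serve. The policy does not depend on $N$, so one infinite run of it describes every horizon.

### 3.1. Optimality and convergence results

We state the results here and prove them in Appendix A. The main one is Theorem 4 of Frazier et al. (2009), including the value of the limit found in their proof.

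**Theorem 1.** *For every $s\in\mathbb S$,*

$$\lim_{N\to\infty}V^{KG,0}(s;N)=\lim_{N\to\infty}V^0(s;N)=U(s).$$

Our proof also bounds the expected opportunity cost, and hence the suboptimality, at each horizon.

**Corollary 2.** *Let $s=(\mu,\Sigma)\in\mathbb S$, and let $L>0$ satisfy $\lambda_x+\Sigma_{xx}\le L^2$ for all $x$. For $N\ge2$,*

$$U(s)-V^{KG,0}(s;N)\le\frac{\sqrt2\,L\log M}{\sqrt{\log N}}+\frac{7\,\big(U(s)-\max_i\mu_i\big)}{\sqrt N}.$$

This rate is slow, and we do not claim that it is sharp, but it requires no assumption on the correlations. Li and Gao (2022) give finite-time bounds for independent beliefs. Takeno (2026) lists the finite-sample analysis of KG under Gaussian process priors as open, and Corollary 2 supplies a bound for finite domains.

Theorem 1 also has a sample-path form, noted by Frazier et al. (2009).

**Corollary 3.** *Under the KG policy, almost surely, $\arg\max_i\mu_i^n\subseteq\arg\max_i\theta_i$ for all sufficiently large $n$.*

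For completeness we also recover their bound for short horizons (their Theorem 5). Write $\|\tilde\sigma(\Sigma,\cdot)\|:=\max_{x,i,j}\big(\tilde\sigma_i(\Sigma,x)-\tilde\sigma_j(\Sigma,x)\big)$.

**Proposition 4.** *For $0\le n<N$,*

$$V^n(S^n)-V^{KG,n}(S^n)\le\frac1{\sqrt{2\pi}}\max_{x^n,\dots,x^{N-2}}\sum_{k=n+1}^{N-1}\|\tilde\sigma(\Sigma^k,\cdot)\|.$$

## 4. Conclusion

The KG policy converges for two reasons. Its expected gains have a finite sum, and under a normal belief the best single measurement can be nearly worthless only if perfect information is nearly worthless too. Stating the second fact as an inequality removes any need to study the belief after infinitely many measurements. It would be interesting to know whether the logarithmic rate in Corollary 2 can be replaced by a polynomial one for general correlated priors.

---

## Appendix A. Optimality and convergence results

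### A.1. Benefits of measurement

We first record that measuring never hurts on average, and never does better than knowing $\theta$. Jensen's inequality in (3) gives $\nu\ge0$. By (2), every policy therefore satisfies

$$\mathbb E_n\Big[\max_i\mu^{n+1}_i\Big]-\max_i\mu^n_i=\nu(S^n,x^n)\ge0.\tag{A.1}$$

Every policy also satisfies $\max_i\mu_i^n=\max_i\mathbb E_n[\theta_i]\le\mathbb E_n[\max_i\theta_i]=U(S^n)$. Taking expectations gives

$$\mathbb E^\pi\big[U(S^n)\big]=U(s)\qquad\text{and}\qquad V^{\pi,0}(s;n)\le V^0(s;n)\le U(s).\tag{A.2}$$

### A.2. Convergence and asymptotic optimality

The proof of Theorem 1 uses one lemma, which concerns a single normal distribution and involves no policy.

**Lemma A.1.** *Let $s=(\mu,\Sigma)\in\mathbb S$, and let $L>0$ satisfy $\lambda_x+\Sigma_{xx}\le L^2$ for all $x$. For every $t>0$,*

$$U(s)-\max_i\mu_i\le\frac{L\log M}{t}+\frac{\nu^*(s)}{\Phi(-t)}.$$

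*Proof.* Let $\theta\sim\mathcal N(\mu,\Sigma)$, and label the alternatives so that $\mu_1=\max_i\mu_i$. Put

$$\Delta_i:=\mu_1-\mu_i,\qquad \beta:=t/L,\qquad \gamma:=\nu^*(s)/\Phi(-t).$$

Fix $i$ and $x$, and let $b:=\tilde\sigma(\Sigma,x)$. In the expectation in (3), keep only alternatives $1$ and $i$, and subtract $b_1Z$, which has mean zero. Since $Z$ is symmetric,

$$\nu^*(s)\ge\mathbb E\Big[\big(|b_i-b_1|Z-\Delta_i\big)^+\Big]\ge\Phi(-t)\big(t|b_i-b_1|-\Delta_i\big),$$

where the second inequality comes from restricting to the event $\{Z\ge t\}$. Rearranging and using (1),

$$|\Sigma_{ix}-\Sigma_{1x}|\le L|b_i-b_1|\le(\Delta_i+\gamma)/\beta .$$

Adding the cases $x=i$ and $x=1$ gives

$$\operatorname{Var}[\theta_i-\theta_1]=(\Sigma_{ii}-\Sigma_{1i})+(\Sigma_{11}-\Sigma_{i1})\le2(\Delta_i+\gamma)/\beta .$$

Each $\theta_i-\theta_1$ is normal with mean $-\Delta_i$. Jensen's inequality and the normal moment generating function now give

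$$e^{\beta(U(s)-\mu_1)}\le\mathbb E\Big[\max_ie^{\beta(\theta_i-\theta_1)}\Big]\le\sum_{i=1}^M\exp\Big(-\beta\Delta_i+\frac{\beta^2}{2}\operatorname{Var}[\theta_i-\theta_1]\Big)\le Me^{\beta\gamma}.$$

Take logarithms and divide by $\beta$. □

The gaps $\Delta_i$ cancel in the last display, so alternatives near the leader and far from it need no separate treatment. To prove the theorem, we average the lemma along a run of the KG policy, where $\nu^*$ becomes the increment of a convergent sequence.

*Proof of Theorem 1.* Let $v_n:=V^{KG,0}(s;n)$. By (A.1) and the definition of the policy,

$$v_{n+1}-v_n=\mathbb E^{KG}\big[\nu^*(S^n)\big]\ge0.$$

By (A.2), $v_n\le U(s)$. Hence $(v_n)$ converges, and $v_{n+1}-v_n\to0$.

Choose $L>0$ with $\lambda_x+\Sigma^0_{xx}\le L^2$ for all $x$. Since $\Sigma^n_{xx}\le\Sigma^0_{xx}$, Lemma A.1 applies to every $S^n$ with this same $L$. Taking expectations and using (A.2),

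$$0\le U(s)-v_n\le\frac{L\log M}{t}+\frac{v_{n+1}-v_n}{\Phi(-t)}\qquad\text{for all }t>0.\tag{A.3}$$

Letting $n\to\infty$ and then $t\to\infty$ shows that $v_n\to U(s)$. Since $v_n\le V^0(s;n)\le U(s)$, the optimal value has the same limit. □

### A.3. Consequences of convergence

The proof of the main theorem is complete. We now derive its two corollaries, keeping the notation $v_n$.

*Proof of Corollary 2.* Average (A.3) over $n=0,\dots,N-1$. The increments telescope, and $v_n\le v_N\le U(s)$, so

$$U(s)-v_N\le\frac{L\log M}{t}+\frac{U(s)-v_0}{N\,\Phi(-t)}.$$

Here $v_0=\max_i\mu_i$. Integrating $\varphi$ over $[t,t+1]$ and using $(t+1)^2\le2t^2+2$ gives

$$\Phi(-t)\ge\varphi(t+1)\ge\frac{e^{-t^2}}{e\sqrt{2\pi}}\ge\frac{e^{-t^2}}{7}.$$

Take $t=\sqrt{(\log N)/2}$. □

The second corollary concerns sample paths, and it is the only place where we use a martingale theorem. Lévy's upward theorem states that $\mathbb E_n[Y]\to\mathbb E[Y\mid\mathcal F^\infty]$ almost surely for every integrable $Y$, where $\mathcal F^\infty:=\sigma(\bigcup_n\mathcal F^n)$ (Williams, 1991, Section 14.2).

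*Proof of Corollary 3.* Let $Y_i:=\max_j\theta_j-\theta_i\ge0$ and $W_i:=\mathbb E[Y_i\mid\mathcal F^\infty]$. Almost surely, for every $i$,

$$U(S^n)-\mu_i^n=\mathbb E_n[Y_i]\to W_i.$$

The minimum over $i$ of the left side is nonnegative and has expectation $U(s)-v_n$, which tends to $0$. By Fatou's lemma, $\min_iW_i=0$ almost surely. An alternative $i$ that maximizes $\mu^n$ infinitely often minimizes the left side infinitely often, and so has $W_i=0$.

Moreover, $\mathbb E[Y_i\mathbf 1_{\{W_i=0\}}]=\mathbb E[W_i\mathbf 1_{\{W_i=0\}}]=0$, so $Y_i=0$ almost surely on $\{W_i=0\}$. Thus, almost surely, every alternative that maximizes $\mu^n$ infinitely often also maximizes $\theta$. As there are finitely many alternatives, the claim follows. □

### A.4. Bound on suboptimality

The one-step estimate below is that of Frazier et al. (2009, Lemma A.8). We include its proof, and replace their induction by a telescoping sum.

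*Proof of Proposition 4.* Start from $S^n=s=(\mu,\Sigma)$. Summing (A.1) gives, for any policy,

$$V^{\pi,n}(s)=\max_i\mu_i+\mathbb E^\pi\Big[\sum_{k=n}^{N-1}\nu(S^k,x^k)\Big].$$

All terms of the sum are nonnegative, so $V^{KG,n}(s)\ge\max_i\mu_i+\nu^*(s)$. Under any policy, the term $k=n$ is at most $\nu^*(s)$. For $k>n$, writing $b:=\tilde\sigma(\Sigma^k,x^k)$,

$$\nu(S^k,x^k)\le\int_{\mathbb R}\max_i(b_iz)\,\varphi(z)\,dz=\frac{\max_ib_i-\min_ib_i}{\sqrt{2\pi}}\le\frac{\|\tilde\sigma(\Sigma^k,\cdot)\|}{\sqrt{2\pi}}.$$

By (2), $\Sigma^k$ is determined by $\Sigma$ and $x^n,\dots,x^{k-1}$. The sum of these bounds is therefore at most its maximum over $x^n,\dots,x^{N-2}$. Taking the supremum over policies and subtracting the lower bound on $V^{KG,n}(s)$ gives the result. □
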